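# A Short Proof of the Universal Trade-off Between Model Size, Test Loss, and Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Belkin proved that a linear model with $p$ features which fits $n$ noisy samples to a fraction $\tau\le 1$ of the noise level $\sigma^2$ has expected excess loss at least $\sigma^2\frac np(1-\sqrt\tau)^2$, for every algorithm and data distribution. We prove this by correlating the training residuals with the standardized label noise and applying the Cauchy–Schwarz inequality. The proof uses no duality, eigenvalues or calculus. It gives the same constant, needs no rank assumption, and requires the training loss to be small only in expectation. Separately, we show that reweighting the noise gives a sharper distribution-independent bound near the interpolation peak.

## 1 Introduction

Many modern models reach a training loss well below the noise level and still predict well. Most analyses of this behavior identify conditions that suffice for it. Ghosh and Belkin [1] identified a necessary one for linear models: the number of parameters must greatly exceed the number of samples. In this paper we give a short proof of their theorem.

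Let $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$ be drawn i.i.d. from a distribution $P$ on $\mathbb R^d\times\mathbb R$, and let $f_\star(x)=\mathbb E(y\mid x)$. The training, test and excess losses of a predictor $f$ are
$$
\widehat R_n(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\qquad R(f)=\mathbb E_{(x,y)}(y-f(x))^2,\qquad \mathcal E(f)=R(f)-R(f_\star).
$$
Given a feature map $\phi_p:\mathbb R^d\to\mathbb R^p$, a *linear predictor* is a linear combination $\beta$ of its coordinates. Let $\beta_\star$ be a linear predictor of least test loss. Since $f_\star$ minimizes $R$,
$$
\mathcal E(\beta)\ \ge\ \mathcal E^{\rm lin}(\beta):=R(\beta)-R(\beta_\star).
$$

Suppose that $\operatorname{Var}(y\mid x)\ge\sigma^2$. We show that the linear predictor $\hat\beta$ returned by any algorithm satisfies
$$
\sigma\ \le\ \sqrt{\mathbb E\,\widehat R_n(\hat\beta)}+\sqrt{\frac pn\,\mathbb E\,\mathcal E^{\rm lin}(\hat\beta)}.\tag{1}
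$$
If the training loss is at most $\tau\sigma^2$ with $\tau\le1$, this rearranges to the bound of [1]:
$$
\mathbb E\,\mathcal E(\hat\beta)\ \ge\ \mathbb E\,\mathcal E^{\rm lin}(\hat\beta)\ \ge\ \sigma^2\frac np(1-\sqrt\tau)^2.\tag{2}
$$

The idea is that each label has covariance at least $\sigma$ with its own standardized noise. A label is a residual plus a fitted value, and the two terms of Eq. (1) bound what each of these can contribute.

**Comparison with the original proof.** The argument in [1] is the only earlier proof we know at this generality. It writes the smallest achievable excess linear loss as a constrained optimization problem and passes to the Lagrangian dual, where a ridge estimator appears. The ridge parameter is chosen by a fixed point equation in the eigenvalues of the Gram matrix, with a separate case when there is no solution. The resulting spectral sum is bounded by differentiating an auxiliary function and applying Chebyshev's sum inequality and Jensen's inequality. We keep only the initial change to whitened coordinates, which goes back to Muthukumar et al. [2]. One display, Eq. (6), replaces the rest.

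**Related arguments.** Our ingredients are classical. The link between low training loss and covariance with the noise underlies Efron's covariance penalties [3]. The closest use of it that we know is by Bubeck and Sellke [4, Lemma 2.1], whose law of robustness starts by showing that a function fitting below the noise level must correlate with the noise. Our second moment calculation is the usual one for the Rademacher complexity of a Euclidean ball [5]. What we add is that, with the noise standardized, these ideas give exactly Eq. (2).

For Gaussian covariates and noise, the optimistic rates of Zhou, Koehler, Sutherland and Srebro [6, Theorem 1] give high-probability inequalities of the same shape as Eq. (1) and Eq. (7) below. Their proof uses Gordon's comparison theorem.

## 2 Universal Lower Bound

As in [1], where the feature covariance matrix is part of the setting, the features are square integrable. We do not need that matrix to be invertible. An *algorithm* is any measurable rule returning a linear predictor. It may be randomized and may know $P$. Expectations are over the data and the algorithm's randomness.

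**Theorem 1 (Universal Lower Bound).** *Let $n,p\ge1$ and $\sigma>0$, and suppose that*

1. *$\mathbb E y^2<\infty$,*
2. *$\operatorname{Var}(y\mid x)\ge\sigma^2$ almost surely.*

*Then the output $\hat\beta$ of every algorithm satisfies Eq. (1). In particular, Eq. (2) holds whenever $\mathbb E\,\widehat R_n(\hat\beta)\le\tau\sigma^2$ with $\tau\in[0,1]$.*

**Remark 1.** This contains the main theorem of [1], which also assumes that the feature matrix has full rank and that $\widehat R_n(\hat\beta)\le\tau\sigma^2$, both almost surely. For $\tau>1$ the bound is the trivial one, zero, as in Eq. (1) of [1]. A random feature map independent of the data is covered by conditioning on it.

### 2.1 Proof of Theorem 1

Put $L=\mathbb E\,\widehat R_n(\hat\beta)$ and $\Delta=\mathbb E\,\mathcal E^{\rm lin}(\hat\beta)$. We may assume that both are finite.

Let $\psi=(\psi_1,\dots,\psi_k)$, with $k\le p$, be an orthonormal basis of the span of the features in $L^2(P)$. Then $\phi_p$ is a fixed matrix times $\psi$ outside a single null set, which the sample almost surely avoids. Outside that set we can write $\hat\beta-\beta_\star=b^{\mathsf T}\psi$ with a random $b\in\mathbb R^k$. Since $\beta_\star$ is the orthogonal projection of $y$ onto the span, Pythagoras' theorem gives $\mathcal E^{\rm lin}(\hat\beta)=\|b\|^2$.

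Let $W$ be the matrix with rows $\psi(x_i)^{\mathsf T}$, and set $\xi_i=y_i-\beta_\star(x_i)$ and $r_i=y_i-\hat\beta(x_i)$. Then
$$
\xi=r+Wb,\qquad \mathbb E\|r\|^2=nL,\qquad \mathbb E\|b\|^2=\Delta.\tag{3}
$$

Define the standardized noise
$$
z_i=\frac{y_i-f_\star(x_i)}{s_i},\qquad s_i=\sqrt{\operatorname{Var}(y_i\mid x_i)}\ \ge\ \sigma.
$$
Given $X=(x_1,\dots,x_n)$, the $z_i$ are independent with mean zero and variance one, and $\xi_i-s_iz_i$ is constant. Hence
$$
\mathbb E[zz^{\mathsf T}\mid X]=I,\qquad \mathbb E[\xi z^{\mathsf T}\mid X]=\operatorname{diag}(s_1,\dots,s_n).\tag{4}
$$
The first identity gives
$$
\mathbb E\|z\|^2=n,\qquad \mathbb E\|W^{\mathsf T}z\|^2=\sum_{i=1}^n\mathbb E\|\psi(x_i)\|^2=nk\le np.\tag{5}
$$

Now take the inner product of $\xi=r+Wb$ with $z$. By the second identity in Eq. (4) and the Cauchy–Schwarz inequality,
$$
n\sigma\ \le\ \mathbb E\langle z,\xi\rangle\ =\ \mathbb E\langle z,r\rangle+\mathbb E\langle W^{\mathsf T}z,b\rangle\ \le\ \sqrt{n\cdot nL}+\sqrt{np\cdot\Delta}.\tag{6}
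$$
Dividing by $n$ gives Eq. (1). If $L\le\tau\sigma^2$ with $\tau\le1$, then $\sqrt{p\Delta/n}\ge\sigma(1-\sqrt\tau)\ge0$, and squaring gives Eq. (2). $\qquad\blacksquare$

**Remark 2.** The noise must be standardized because its variance is only bounded below. With the raw noise, the second quantity in Eq. (5) would be $\sum_i\mathbb E\,s_i^2\|\psi(x_i)\|^2$, which can be infinite.

The proof also works if Assumption 2 is weakened to $\mathbb E\sqrt{\operatorname{Var}(y\mid x)}\ge\sigma$. Set $z_i=0$ wherever $s_i=0$. This can only decrease the quantities in Eq. (5), and we still have $\mathbb E\langle z,\xi\rangle=\sum_i\mathbb E s_i\ge n\sigma$.

**Remark 3.** Equality in Cauchy–Schwarz asks for $b$ proportional to $W^{\mathsf T}z$, which suggests a nearly extremal example. Let $x$ be uniform on $\{\pm1\}^p$, let $\phi_p(x)=\psi(x)=x$, and let $y$ be independent centered noise of variance $\sigma^2$. For $t\in[0,1]$ take $b=\sigma(1-t)W^{\mathsf T}z/p$. The matrix $WW^{\mathsf T}/p$ has unit diagonal, and its other entries have mean square $1/p$. Therefore
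$$
\Delta=\sigma^2\frac np(1-t)^2,\qquad L=\sigma^2\Big(t^2+(1-t)^2\,\frac{n-1}{p}\Big),
$$
and Eq. (1) approaches equality as $p/n\to\infty$.

## 3 Lower Bounds near the Interpolation Peak

The proof of Theorem 1 is complete, and this section is a supplement to it. Ghosh and Belkin observed that Eq. (2) is loose when $p\approx n$, and they obtained sharper results under Marchenko–Pastur asymptotics. Reweighting $z$ in Eq. (6) gives a sharper bound with no such assumption. We keep the notation of Section 2.1.

**Theorem 2 (Refined Lower Bound).** *Under the assumptions of Theorem 1, if $p\ge n$ and $L,\Delta$ are finite, then*
$$
\sqrt{\sigma^2+\frac{n-1}{n}\Delta}\ \le\ \sqrt L+\sqrt{\frac pn\Delta}.\tag{7}
$$
*Consequently, for $p\ge n$, every algorithm with $L\le\tau\sigma^2$ and $\tau\in[0,1]$ satisfies*
$$
\mathbb E\,\mathcal E(\hat\beta)\ \ge\ \sigma^2\frac np\left(\frac{1-\tau}{\sqrt\tau+\sqrt{1-(1-\tau)(n-1)/p}}\right)^2.\tag{8}
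$$

We need one lemma, for which we claim no novelty. It is a regularized form of the inverse trace bounds of Mourtada [7] and Holzmüller [8]. To our recollection, a regularized bound of this kind appears in Mourtada's thesis [9].

**Lemma 3 (Expected Resolvent).** *For $\lambda>0$, let $M=(WW^{\mathsf T}+\lambda I)^{-1}$ and $m=\frac1n\mathbb E\operatorname{Tr}M$. Then*
$$
\frac1m-\lambda(n-1)m\ \le\ \lambda+p-(n-1).
$$

*Proof.* By exchangeability, every diagonal entry of $M$ has mean $m$. Let $w=\psi(x_n)$, let $V$ consist of the first $n-1$ rows of $W$, and put $N=(VV^{\mathsf T}+\lambda I)^{-1}$. Block inversion shows that the upper left block of $M$ is $N$ plus a positive semidefinite matrix, so $\mathbb E\operatorname{Tr}N\le(n-1)m$. It also gives
$$
1/M_{nn}=\lambda+\|w\|^2-w^{\mathsf T}V^{\mathsf T}NVw.
$$
The vector $w$ is independent of $V$ and has $\mathbb E\,ww^{\mathsf T}=I_k$. Moreover $\operatorname{Tr}(V^{\mathsf T}NV)=n-1-\lambda\operatorname{Tr}N$. By Jensen's inequality,
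$$
\frac1m\le\mathbb E\frac1{M_{nn}}=\lambda+k-(n-1)+\lambda\,\mathbb E\operatorname{Tr}N\le\lambda+p-(n-1)+\lambda(n-1)m.\qquad\blacksquare
$$

*Proof of Theorem 2.* Rescale so that $\sigma=1$, and write $e=\Delta/n$. Let $u=Mz$. By Eq. (4),
$$
\mathbb E\langle u,\xi\rangle=\mathbb E\sum_iM_{ii}s_i\ge nm,\qquad \mathbb E\big[\lambda\|u\|^2+\|W^{\mathsf T}u\|^2\big]=\mathbb E\,z^{\mathsf T}Mz=nm.
$$
By Eq. (3), $\langle u,\xi\rangle$ is the inner product of $(\sqrt\lambda\,u,\,W^{\mathsf T}u)$ with $(r/\sqrt\lambda,\,b)$. Cauchy–Schwarz therefore gives the following form of the dual bound in [1]:
$$
m\ \le\ \mu:=L/\lambda+e.
$$
The left side of Lemma 3 decreases in $m$, so the lemma holds with $\mu$ in place of $m$. Rearranging,
$$
\big(1+(n-1)\mu\big)(1-\lambda\mu)\ \le\ p\mu\qquad\text{for every }\lambda>0.\tag{9}
$$
The same reasoning applies if $L$ and $e$ are replaced by larger numbers. By continuity of Eq. (7), we may thus assume $L,e>0$. Put $A=1+(n-1)e$. We must show that $\sqrt A-\sqrt L\le\sqrt{pe}$.

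If $LA\ge1$, then $\sqrt A-\sqrt L\le(A-1)/\sqrt A\le\sqrt{A-1}\le\sqrt{pe}$.

If $LA<1$, put $\theta=\sqrt{L/A}$, so that $A\theta<1$, and choose $\lambda=\theta(1-A\theta)/e$. Then $\lambda\mu=\theta$ and $\mu=e/(1-A\theta)$. Multiplying Eq. (9) by $1-A\theta$ gives $A(1-\theta)^2\le pe$, that is, $(\sqrt A-\sqrt L)^2\le pe$. This proves Eq. (7).

Finally, let $L\le\tau$. Eq. (8) is trivial if $\Delta=\infty$. Otherwise, squaring Eq. (7) gives
$$
(p-n+1)e+2\sqrt{\tau p}\,\sqrt e\ \ge\ 1-\tau.
$$
Solving this quadratic inequality for $\sqrt e\ge0$ gives Eq. (8). $\qquad\blacksquare$

**Remark 4.** At $\tau=0$, the right side of Eq. (8) is $\sigma^2n/(p-n+1)$, which is Holzmüller's bound [8]. For fixed $\tau>0$ and $p=n\to\infty$, it tends to $\sigma^2\big(\frac1{4\tau}+\frac\tau4-\frac12\big)$. This is the exact height of the peak computed in [1] under Marchenko–Pastur asymptotics. That height is therefore an asymptotic lower bound for all distributions satisfying Assumptions 1 and 2.

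## 4 Conclusion

The universal trade-off of Ghosh and Belkin follows from one inner product with the standardized noise. The factor $n/p$ comes from the second moment $\mathbb E\|W^{\mathsf T}z\|^2\le np$. The factor $1-\sqrt\tau$ is the share of the covariance with the noise that the residuals cannot supply. Linearity is needed only to bound the covariance of the fitted values with the noise by the excess loss, so an analogous bound for a non-linear family would give a trade-off for that family.
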